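# Multi-Area State Estimation Without a Network Model: Exact Identifiability Under AC Power Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when an area of a distribution feeder can recover its phasors without a network model. The area controller reads voltage magnitudes and power injections at some of its phases. It knows neither the topology, the admittances, nor the unmetered injections. Under exact AC physics, its voltage and current phasors form a tensor whose time unfolding has low rank. We prove that minimum-rank completion recovers this tensor, given two isolated phasor readings per metered phase, if and only if the readings would determine the phasors when the model is known. The equivalence holds for every linear network and every meter placement satisfying a boundedness condition. For generic multi-phase feeders, both properties reduce to a connectivity condition on the measurement Jacobian. For smart meters on radial or single-phase feeders, they reduce to a count of disjoint paths.

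## I. Introduction

Distribution system state estimation (DSSE) infers the voltage phasors of a feeder from its measurements. Classical estimators need the admittance matrix, which utilities often do not have. This has led to model-free methods, which rely on the fact that one unknown network generates the data at all times.

Zamzam, Liu, and Bernstein [1] arranged the data in a Phase × Measurement × Time tensor and completed it by canonical polyadic decomposition (CPD), building on the sampling theory in [2]. Liu, Zamzam, and Bernstein [3] extended this approach to multiple areas and sought the measuring requirements for recovery. Their conditions are sufficient when the CPD factors are drawn from a continuous distribution. Physical data, however, obey $(\operatorname{Re}V)^2+(\operatorname{Im}V)^2=|V|^2$, which such factors satisfy with probability zero. These results therefore leave open which measurements suffice on an actual AC network.

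Guarantees based on circuit laws cover narrower settings. The admittance matrix or its Kron reduction can be identified when phasor measurement units (PMUs) observe every injection [4], [5]. Without PMUs, [6] recovers angle perturbations from a linearization with all load buses metered, and [7] estimates impedances under a small-angle approximation that treats unmetered injections as noise. With a known model, classical observability theory concerns linearized equations [8], [9], and phase retrieval theory gives the minimum number of magnitudes that determine almost every vector [10], [11]. We know of no exact model-free condition that allows unmetered injections. An area with tie lines always faces them, because it does not see the rest of the feeder.

This work contributes (a) a proof that model-free identifiability is equivalent to observability with the exact model, (b) a necessary and sufficient Jacobian condition for both on generic multi-phase feeders, and (c) a purely topological form of that condition for smart meters.

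Several ideas are borrowed. Lemma 1 adapts the degree argument of Gortler, Healy, and Thurston [12]. The sharing of stresses between solutions is due to Connelly [13]. The necessity part of Theorem 2 follows [14], and its statement parallels the planar rigidity theorem of [15]. Factoring the polynomials in (8) is a device from the principal minor problem [16], and the link between ranks and disjoint paths is classical [17].

Section II collects preliminaries, and Section III formulates the problem. Section IV states the identifiability conditions. Sections V and VI give a test and examples, and Section VII concludes. The theorems are proved in the appendices.

## II. Preliminaries

The *time unfolding* of a Phase × Measurement × Time tensor is the matrix whose $k$th column lists the $k$th frontal slab. We write $\jmath=\sqrt{-1}$. "Almost every" refers to Lebesgue measure, and "generic" means outside a proper real algebraic subset. We use four known facts.

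**F1** [18]. A semialgebraic subset of $\mathbb R^d$ with empty interior has dimension less than $d$ and measure zero. The union of a semialgebraic family of sets of dimension at most $a$, indexed by a set of dimension at most $b$, has dimension at most $a+b$.

**F2** [18]. Let $\varphi$ be a real rational map whose Jacobian has generic rank $s$. The polynomials vanishing on its image form a prime ideal of dimension $s$. For generic $x$, their gradients at $\varphi(x)$ are exactly the vectors orthogonal to the range of $d\varphi_x$.

**F3** [19]. For a smooth map from a compact $d$-manifold without boundary to $\mathbb R^d$, $d\ge1$, every regular value has an even number of preimages.

**F4** [20], [21]. Let $W_1,W_2\subseteq\mathbb C^S$ be subspaces on which no coordinate vanishes identically. Let $\rho_l(S')$ be the dimension of the projection of $W_l$ to the coordinates $S'$. The set of entrywise products of vectors in $W_1$ and $W_2$ has complex dimension $\min\sum_a(\rho_1(S_a)+\rho_2(S_a)-1)$, where the minimum is over partitions $\{S_a\}$ of $S$.

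## III. Problem Formulation

As in [3], a "phase" is a pair (bus, phase). Fix one area, with metered phases $\mathcal P=\{1,\dots,n\}$, $n\ge2$. Phase $i$ has voltage $V_i$, injected current $I_i$, and power $P_i+\jmath Q_i=V_i\bar I_i$.

The *port vector* $x\in\mathbb C^D$ lists $V_i$ for all $i\in\mathcal P$, and $I_i$ for those phases where a power is read. The network equations $I=YV$ and the zero-injection constraints are linear. As all injections in the feeder vary, metered or not, $x$ therefore ranges over a complex subspace
$$L\subseteq\mathbb C^D,\qquad m=\dim L. \tag{1}$$
The subspace $L$ is the area's network model. The controller knows neither $L$ nor $m$.

The readings are known Hermitian forms in $x$, namely $|V_i|^2$, $P_i$, and $Q_i$ at the phases where these are measured. Where all three are read, we append $|I_i|^2=(P_i^2+Q_i^2)/|V_i|^2$. This gives a map
$$\mu=(\mu_1,\dots,\mu_q):\mathbb C^D\to\mathbb R^q,\qquad \mu_1=|V_1|^2. \tag{2}$$
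Phase 1 serves as the angle reference. A *rotation* is multiplication by a scalar of modulus one, and it does not change the readings.

The snapshots $x_1,\dots,x_K\in L$ form a Phase × {voltage, current} × Time tensor. Its time unfolding has rank at most $m$, with no approximation.

A *spot reading* of phase $i$ at time $k$ gives the entries of $x_k$ at phase $i$, divided by $V_1$. At a smart meter this is one additional angle, which a portable PMU synchronized with phase 1 can supply. Some such information is needed, since rotating one phase by a constant angle changes neither the readings nor the rank.

The model-free estimator is
$$\min_{x_1',\dots,x_K'}\ \operatorname{rank}[x_1',\dots,x_K']\quad\text{s.t.}\quad \mu(x_k')=\mu(x_k)\ \ \forall k,\ \text{ and all spot readings match}. \tag{3}$$

## IV. Identifiability Conditions

### A. Sampling Notations and Schemes

Each metered phase reports one of the patterns $\{|V|\}$, $\{|V|,P\}$, $\{|V|,Q\}$, $\{P,Q\}$, or $\{|V|,P,Q\}$. The last is called a *smart meter*.

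**Assumption 1.** We have $m\ge2$, no reading vanishes identically on $L$, and some real combination $e=\lambda^0\cdot\mu$ is positive on $L\setminus\{0\}$.

The last requirement means that the readings bound the port vector. It holds in each of the following schemes.

1. Smart meters and voltage sensors are placed arbitrarily. Take $e=\|x\|^2$.
2. Every metered phase reports $|V|$, and powers are read only at phases whose neighbors are all metered. Take $e=\sum|V_i|^2$.
3. Both powers are read at every injection of a connected passive single-phase feeder with lossy lines. Take $e=|V_1|^2+\sum P_i$.

In a basis of $L$, write $\mu_a(x)=x^*H_ax$ and $H(\lambda)=\sum_a\lambda_aH_a$. A *stress* at $x$ is a vector $\lambda\in\mathbb R^q$ with $H(\lambda)x=0$. Equivalently, it is a left null vector of the real Jacobian $d\mu_x$ of $\mu$ on $L$.

### B. Main Result: Identifiability

**Definition 1.** The area is *observable* if, for almost every $x\in L$, every $x'\in L$ with $\mu(x')=\mu(x)$ is a rotation of $x$.

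**Definition 2.** The area is *model-free identifiable* if, for almost every $(x_1,\dots,x_K)\in L^K$, every feasible point of (3) of rank at most $m$ has each $x_k'$ equal to a rotation of $x_k$.

Definition 1 describes an operator who has the exact model. Under Definition 2, the true tensor is the unique solution of (3) up to rotations.

**Theorem 1.** *Let $L$ be any subspace satisfying Assumption 1, and let $K>2m(D-m)$. Suppose that each metered phase has spot readings at two distinct time steps, which may depend on the phase, and that some time step has no spot reading. The following are equivalent.*

*(a) The area is observable.*

*(b) There are $x\in L$ and a stress $\lambda$ at $x$ with $\operatorname{rank}d\mu_x=2m-1$ and $\ker H(\lambda)=\mathbb Cx$.*

*(c) The area is model-free identifiable.*

The proof is in Appendix A.

**Remark 1.** The network need not be radial, balanced, reciprocal, or generic. Successful recovery is unaffected by complex scaling of a snapshot. It thus has probability one whenever the snapshots, viewed in the projective space of $L$, have a joint density. This allows a fixed substation voltage and arbitrarily small, correlated load variations.

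**Remark 2.** The bound on $K$ is at most $2n^2$, whatever the size of the feeder. Areas may use different time steps and need not communicate. At a shared time step, their angle references can be aligned if the graph joining areas with a common metered phase is connected.

**Remark 3.** The recovered snapshots span $L$. At later times, with any subset of its readings, the controller can infer exactly as much about $x$ as an operator who has the model.

### C. Conditions on the Meter Placement

We now fix a connected feeder topology, with at most one line between any two buses. The symmetric matrix $Y$ has an arbitrary complex symmetric block for each bus, which accounts for shunts. Each line contributes an arbitrary complex symmetric off-diagonal block on the phases it carries. The *phase graph* joins two phases when the corresponding entry of $Y$ is generically nonzero.

A proper subset $\mathcal Z$ of the phases has zero injection and no power meters. All other injections, including those at the substation, vary freely. The states are thus the vectors $V$ with $(YV)_{\mathcal Z}=0$.

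**Definition 3.** The readings are *separable* if they can be split into two nonempty groups whose generic Jacobian ranks add up to the generic rank of $d\mu$.

Equivalently, at a generic state the restriction of every stress to either group is again a stress. In the language of bad-data analysis [9], nonseparable readings form a single residual spread component. In particular, none of them is critical.

**Theorem 2.** *For almost every $Y$ at which Assumption 1 holds, conditions (a)–(c) hold if and only if the readings are not separable.*

The proof is in Appendix B.

Let $\mathcal U$ be the set of all phases in the feeder that are neither metered nor in $\mathcal Z$. For $S\subseteq\mathcal P$, let $\rho(S)$ be the generic rank of the block $(Y^{-1})_{S,\mathcal U}$.

**Theorem 3.** *Suppose that all meters are smart meters and $\mathcal U\ne\emptyset$. For almost every $Y$, conditions (a)–(c) hold if and only if*
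$$\sum_{a=1}^{\ell}\rho(S_a)\ \ge\ \rho(\mathcal P)+\frac{\ell}{2} \tag{4}$$
*for every partition of $\mathcal P$ into $\ell\ge2$ nonempty sets $S_a$. If the feeder is single-phase, or multi-phase and radial, then $\rho(S)$ is the maximum number of vertex-disjoint paths from $\mathcal U$ to $S$ in the phase graph.*

The proof is in Appendix C. The partition into singletons gives $n\ge2\rho(\mathcal P)$, so each independent unmetered influence costs at least two meters. This agrees with the known-model bound in [11].

## V. Algorithms

Condition (b) gives a test that a planner can run before installing meters. To test a topology, one first draws $Y$ at random.

**Algorithm 1: Identifiability test.**

1. Compute a basis of $L$ and the matrices $H_a$.
2. Draw a Gaussian $x\in L$. Reject if $\operatorname{rank}d\mu_x<2m-1$.
3. Draw a Gaussian stress $\lambda$ at $x$. Accept if and only if $\operatorname{rank}H(\lambda)=m-1$.

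The test uses polynomially many arithmetic operations. Acceptance certifies (b). Conversely, if (b) holds, Step 1 of Appendix A shows that a generic $x$ has a stress with $\operatorname{rank}H(\lambda)=m-1$. Almost every stress at that $x$ then has this property, so the test accepts with probability one.

Problem (3) itself is nonconvex, and we do not claim a polynomial-time solver for it.

## VI. Examples

### A. Meters Along a Lateral

Consider a single-phase path with $n\ge2$ smart meters between two unmetered injections. Then $\rho(S)=\min(|S|,2)$, and (4) holds exactly when $n\ge4$.

Next consider the path $u_0,1,2,3,u_1,4,5,6,u_2$, where the $u_l$ are unmetered injections. Neither $\{1,2,3\}$ nor $\{4,5,6\}$ is identifiable as an area of its own. For their union, $\rho(S)=\min(|S|,3)$, except that each of these two triples has rank 2.

A partition with a part of rank 3 has $\sum\rho(S_a)\ge\ell+2$. Any other partition contains zero, one, or two of the triples as parts. Its sum is then $6$, $5$, or $4$, with $\ell$ at most $6$, $4$, or $2$, respectively. Hence (4) holds, and the two areas become identifiable by pooling their data.

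### B. Dense Coupling

On a complete single-phase graph with $n$ smart meters and $r\ge1$ unmetered injections, $\rho(S)=\min(|S|,r)$. Condition (4) reduces to $n\ge2r$. Recovery is therefore possible exactly when at least two thirds of the injections are metered.

### C. Sharpness of the Data Requirements

*One spot reading per phase is not enough in general.* Suppose that only magnitudes are read. The map $V_i\mapsto c_i\bar V_i$ with $|c_i|=1$ preserves the readings and the rank. The constants $c_i$ can be chosen to match one spot reading per phase.

*The number of time steps cannot be reduced in general by more than an asymptotic factor of $6/5$.* Take $n=2r$ in Section VI-B. Then $m=3r$ and $D=4r$, so Theorem 1 asks for $K>6r^2$.

Specifying $L$ is equivalent to specifying the range of $Y_{\mathcal P\mathcal U}$, together with $Y_{\mathcal P\mathcal P}$ modulo symmetric matrices whose columns lie in that range. These data have $r^2+(3r^2+r)/2$ complex parameters. For $K\ge m$, the physical tensors modulo rotations thus have real dimension $5r^2+r+K(6r-1)$.

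The readings and two spot readings per phase supply only $6rK+4r-2$ real numbers. So if $m\le K<5r^2-3r+2$, almost every instance has a continuum of physical completions.

## VII. Concluding Remarks and Future Research

Under exact AC physics, a finite history of ordinary readings and two phasor readings per metered phase can replace the network model of an observable area. On generic feeders, the placements that achieve this are exactly the nonseparable ones.

The results concern noiseless data and metered phases. They also require snapshots that are generic in $L$, which excludes metered loads with exactly constant power factor. Error bounds under noise and efficient solvers for (3) remain open.

## Appendix A: Proof of Theorem 1

### From (c) to (a)

If (a) fails, a set of snapshots of positive measure has a second solution in $L$. Substituting that solution at a time step without spot readings gives a different feasible point of rank at most $m$. So (c) fails.

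### From (a) to (b)

Rotation invariance gives $\operatorname{rank}d\mu_x\le2m-1$. Under (a), equality holds generically, since otherwise the constant rank theorem gives fibers of dimension at least two.

Whenever the generic rank is $2m-1$, the set
$$\mathcal N=\{(x,\lambda):\operatorname{rank}d\mu_x=2m-1,\ H(\lambda)x=0\}$$
is a vector bundle of total dimension $q+1$ over an open subset of $L$. Let $\kappa\ge1$ be the minimum of $\dim\ker H(\lambda)$ on $\mathcal N$. It is attained on an open set $\mathcal N^\circ$, whose projection to $L$ is open.

At a point of $\mathcal N^\circ$, let $\mathcal K=\ker H(\lambda)$. Let $T$ be the range of the differential of $(x,\lambda)\mapsto\lambda$. The kernel of this differential is $\mathcal K\times\{0\}$, so
$$\dim T=q+1-2\kappa,\qquad \dim T^\perp=2\kappa-1. \tag{5}$$

**Lemma 1.** *If $\kappa\ge2$ and $(x,\lambda)\in\mathcal N^\circ$, then some $x'\in L\setminus\mathbb Cx$ has $\mu(x')=\mu(x)$.*

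*Proof.* The rank of $H(\lambda)$ is constant on $\mathcal N^\circ$, so each $z\in\mathcal K$ extends to a smooth kernel vector along any curve in $\mathcal N^\circ$. Differentiating $H(\lambda)z=0$ and multiplying by $z^*$ gives $\dot\lambda\cdot\mu(z)=0$. Thus $\mu(\mathcal K)\subseteq T^\perp$.

It follows that $\mu/e$ maps the projective space of $\mathcal K$ smoothly into the affine space $\{w\in T^\perp:\lambda^0\cdot w=1\}$. Both have real dimension $2\kappa-2>0$. The point $[x]$ is regular because $\ker d\mu_x=\mathbb R\jmath x$. By F3, it cannot be the only preimage of its value. Rescaling a second preimage gives $x'$. ∎

Hence (a) forces $\kappa=1$, which is (b).

### From (b) to (c)

Call an $m$-dimensional subspace $L'\subseteq\mathbb C^D$ *consistent* if
$$A(L')=\{x\in L:\mu(x)\in\mu(L')\}$$
has nonempty interior in $L$. Primes denote the matrices of $L'$ in a basis. We show that all consistent subspaces share one polynomial, which determines their voltages up to constants and finitely many choices.

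**Step 1: A polynomial determined by the readings.** Let $\mathfrak p$ be the ideal of $\mu(L)$, with generators $\Phi_l$, and put $\psi(z,t)=\sum_lt_l\nabla\Phi_l(z)$. By F2, the stresses at a generic $x$ are exactly the vectors $\psi(\mu(x),t)$.

Since $\kappa=1$ and $\mathcal N^\circ$ projects onto an open set, we can fix $t_0$ so that
$$\lambda(x):=\psi(\mu(x),t_0)$$
satisfies $\ker H(\lambda(x))=\mathbb Cx$ for some $x$, and hence for generic $x$. Let $L^\circ$ be the generic set on which this holds and all readings are nonzero. It does not depend on $L'$.

By F2, the ideal of the image of $(x,t)\mapsto\psi(\mu(x),t)$ is prime. It contains $\det H$, which is nonzero at $\lambda^0$, and by (5) it has dimension $q-1$. It is therefore generated by one irreducible factor $f$ of $\det H$.

For $x\in L^\circ$, the adjugate of $H(\lambda(x))$ is a nonzero real multiple of $xx^*$. So $\nabla\det H(\lambda(x))$ is a nonzero multiple of $\mu(x)$, and
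$$f(\lambda(x))=0,\qquad \nabla f(\lambda(x))=c(x)\mu(x),\qquad c(x)\in\mathbb R\setminus\{0\}. \tag{6}$$

**Step 2: Consistent subspaces share the stresses.** Let $L'$ be consistent. The ideal of $\mu(L')$ is prime, is contained in $\mathfrak p$, and has dimension at most $2m-1=\dim\mathfrak p$. It therefore equals $\mathfrak p$. In particular, $d\mu$ has generic rank $2m-1$ on $L'$.

Differentiating $\Phi_l\circ\mu=0$ on $L'$ gives
$$H'(\psi(\mu(x'),t))\,x'=0\qquad\text{for all }x'\in L'\text{ and all }t. \tag{7}$$
Hence $\det H'$ vanishes at $\psi(\mu(x),t)$ for all $t$ and all $x$ in an open subset of $L$. It follows that $f$ divides $\det H'$.

**Step 3: The form $e$ is positive definite on $L'$.** Consider the statements that $\det H$ vanishes at $\psi(z,t_0)$ and that its gradient there is parallel to $z$. They are polynomial identities on $\mu(L)$, so by Step 2 they hold on $\mu(L')$. For the same reason, this gradient is nonzero at $z=\mu(x')$ for generic $x'\in L'$.

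For such $x'$, the matrix $H(\psi(z,t_0))$ has a one-dimensional kernel $\mathbb Cu\subseteq L$, and $\mu(x')$ is a real multiple of $\mu(u)$. Let $C$ be the maximum of $\|\mu\|/e$ on $L\setminus\{0\}$. By continuity,
$$\|\mu(x')\|\le C\,|e(x')|\qquad\text{for all }x'\in L'.$$

Suppose that $e$ is indefinite on $L'$. Every reading vanishes on its null cone and is therefore a multiple of $e$. This contradicts the generic rank $2m-1\ge3$. Since $e$ takes a positive value on $L'$ by consistency, it is positive semidefinite there.

Suppose now that $e(u)=0$ for a nonzero $u\in L'$. For each $x'$, the polynomial map $s\mapsto\mu(x'+su)$ is bounded on $\mathbb C$ and hence constant. Then $\operatorname{rank}d\mu\le2m-2$ on $L'$, again a contradiction.

We may thus choose the basis of $L'$ so that $H'(\lambda^0)$ is the identity.

**Step 4: A polynomial vector in $L'$.** Let $v$ be the row vector representing $V_1$ on $L'$, so that $H_1'=v^*v$. Then $\det H'$ has degree at most one in $\lambda_1$. By (6), $f$ depends on $\lambda_1$, so the cofactor $\det H'/f$ does not. Consequently,
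$$vH'(\lambda)^{-1}v^*=\frac{\partial_1\det H'}{\det H'}=\frac{\partial_1f}{f}.$$

We claim that $p(\lambda):=f(\lambda)H'(\lambda)^{-1}v^*$ is a polynomial. Fix a real $\lambda$, and let $H'(\lambda)$ have distinct eigenvalues $d_l$ with spectral projections $\Pi_l$. Then
$$H'(\lambda+s\lambda^0)^{-1}v^*=\sum_l\frac{\Pi_lv^*}{s+d_l},\qquad \frac{\partial_1f}{f}(\lambda+s\lambda^0)=\sum_l\frac{\|\Pi_lv^*\|^2}{s+d_l}.$$
Each pole of the first function is simple and is a pole of the second. It is therefore a zero of $f(\lambda+s\lambda^0)$. So $p(\lambda+s\lambda^0)$ is a polynomial in $s$.

Write $p$ as a polynomial vector divided by $\det H'$. The polynomial $\det H'(\lambda+s\lambda^0)$ is monic in $s$, so we can divide with remainder in $\mathbb C[\lambda][s]$. The remainder vanishes for every real $\lambda$ and is thus zero. Setting $s=0$ proves the claim.

**Step 5: Finitely many choices.** We have $V_1(p)=\partial_1f$. Differentiating $vH'^{-1}v^*=\partial_1f/f$ with respect to $\lambda_a$ gives, for real $\lambda$,
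$$\mu_a(p(\lambda))=\partial_1f\,\partial_af-f\,\partial_1\partial_af=:\Delta_a(\lambda). \tag{8}$$
The polynomial $\Delta_a$ does not depend on $L'$. It is nonzero, because (6) gives $\Delta_a(\lambda(x))=c(x)^2\mu_1(x)\mu_a(x)$.

Each metered phase $i$ reports either $V_i\bar V_i$ or both parts of $V_i\bar I_i$. By (8), $V_i(p)$ therefore divides a fixed nonzero polynomial of the form $\Delta_a$ or $\Delta_a+\jmath\Delta_b$. By unique factorization in $\mathbb C[\lambda]$, there is a finite set $\mathcal G_i$, independent of $L'$, such that
$$V_i(p)=\gamma_ig_i\qquad\text{for some }\gamma_i\in\mathbb C\setminus\{0\}\text{ and }g_i\in\mathcal G_i.$$

**Step 6: Every solution in $L'$ is a multiple of $p$.** Let $x\in L^\circ$ and $x'\in L'$ satisfy $\mu(x')=\mu(x)$, and evaluate all polynomials at $\lambda(x)$. Differentiate $H'p=fv^*$ in the direction $\lambda^0$, writing $\dot p$ for the derivative of $p$. By (6),
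$$p+H'\dot p=c(x)e(x)v^*.$$
By (7), $x'^*H'=0$. Therefore
$$|x'^*p|^2=c(x)^2e(x)^2\mu_1(x).$$
Also $\|x'\|^2=e(x)$, and (8) gives $\|p\|^2=c(x)^2\mu_1(x)e(x)>0$. Equality holds in the Cauchy–Schwarz inequality, so $x'$ and $p$ are proportional. Hence
$$\frac{V_i(x')}{V_1(x')}=\gamma_i\,R_{i,g_i}(x)\,\frac{V_i(x)}{V_1(x)},\qquad R_{i,g}(x):=\frac{g(\lambda(x))\,V_1(x)}{\partial_1f(\lambda(x))\,V_i(x)}. \tag{9}$$
The finitely many functions $R_{i,g}$ are rational in the real and imaginary parts of $x$, are defined on $L^\circ$, and do not depend on $L'$.

**Step 7: Finitely many snapshots.** The $m$-dimensional subspaces of $\mathbb C^D$ form a semialgebraic set of real dimension $2m(D-m)$. For an inconsistent $L'$, the set $A(L')$ has dimension at most $2m-1$. By F1, the tuples in $L^K$ that fit some inconsistent subspace form a set of dimension at most
$$2m(D-m)+K(2m-1)<2mK.$$
Almost every tuple therefore has three properties:

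- It fits no inconsistent subspace.
- All its snapshots lie in $L^\circ$.
- Each nonconstant $R_{i,g}$ takes distinct values at its snapshots.

Take a feasible point of (3) of rank at most $m$. Its columns lie in some $m$-dimensional $L'$, which must be consistent. By (9), the two spot readings of phase $i$ give $\gamma_iR_{i,g_i}=1$ at two snapshots. So $R_{i,g_i}$ is constant, and $\gamma_iR_{i,g_i}\equiv1$.

Thus, whenever $x\in L^\circ$ and $x'\in L'$ have equal readings, a rotation of $x'$ has the same voltages as $x$. It also has the same currents at phases where both powers are read.

Let $\pi$ be the projection onto these voltages and currents. All readings vanish on $\ker\pi$, so $\pi$ is injective on $L$ and on $L'$ by definiteness. Moreover, $\pi(L')$ contains an open subset of $\pi(L)$, so the two spaces coincide. The rotated $x'$ is therefore a linear function of $x$.

At a phase with only one power reading, consider the linear form $\delta(x)=I_i(x')-I_i(x)$. On an open set, the holomorphic function $\delta/V_i$ is purely imaginary if $P_i$ is read, and real if $Q_i$ is read. It is thus constant, and a spot reading shows that the constant is zero. Hence every $x_k'$ is a rotation of $x_k$. ∎

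## Appendix B: Proof of Theorem 2

**Necessity.** Assume (b), and suppose that the readings separate into two groups. Near a point of $\mathcal N^\circ$ with $x$ generic, the restrictions $\lambda^{(1)},\lambda^{(2)}$ of $\lambda$ to the groups are stresses.

Differentiating $\lambda^{(l)}\cdot\mu(x)=0$ along a curve in $\mathcal N^\circ$ gives $\dot\lambda^{(l)}\cdot\mu(x)=0$. So the restrictions of $\mu(x)$ to the two groups, extended by zeros, both lie in $T^\perp$. They are linearly independent, whereas $\dim T^\perp=1$ by (5). This is a contradiction.

**Sufficiency.** The pairs $(Y,V)$ with $Y_{\mathcal Z\mathcal Z}$ invertible and $(YV)_{\mathcal Z}=0$ are rationally parametrized by $Y$ and the voltages outside $\mathcal Z$. One such pair consists of the unit-weight Laplacian of the phase graph and the all-ones vector. Near it, $V$ and the off-diagonal parameters of $Y$ can be varied freely by adjusting the diagonal on $\mathcal Z$. A generic pair therefore has the following properties.

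- All $V_i$, and all $Y_{ij}$ on edges, are nonzero.
- The voltage vectors at the two ends of a multi-phase line are not proportional.
- On every connected subgraph, the Laplacian with weights $Y_{ij}V_iV_j$ has only constant null vectors.

Fix such a pair, generic also in the sense of F2 for the map $\Psi(Y,V)=(Y,\mu)$. Let $V'$ be another state of $Y$ with the same readings.

**Step 1: Adjoint variables.** Let $\lambda$ be a stress at $V$. Write $\lambda\cdot\mu=\sum_ih_i(V_i,I_i)$, where the Hermitian form $h_i$ collects the readings at phase $i$.

Using Wirtinger derivatives, put $\alpha_i=\partial h_i/\partial V_i$ for all $i$, and $\eta_i=\partial h_i/\partial I_i$ for $i\notin\mathcal Z$. Define $\eta_{\mathcal Z}$ by $(\alpha+Y\eta)_{\mathcal Z}=0$. Since $dI_{\mathcal Z}=0$,
$$d(\lambda\cdot\mu)=2\operatorname{Re}\big[(\alpha+Y\eta)^TdV+\eta^T\,dY\,V\big].$$
Thus being a stress is equivalent to $\alpha+Y\eta=0$.

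The covector $\lambda\cdot d\mu-2\operatorname{Re}(\eta^TdY\,V)$ annihilates $d\Psi$ at $(Y,V)$. By F2, it is the gradient of a polynomial vanishing on the image of $\Psi$. It therefore also annihilates $d\Psi$ at $(Y,V')$. Defining $\alpha',\eta'$ from $V'$ and the same $\lambda$, we obtain
$$\alpha'+Y\eta'=0,\qquad \eta'^T\,dY\,V'=\eta^T\,dY\,V\quad\text{for all admissible complex }dY. \tag{10}$$

**Step 2: Two possibilities on each edge.** Regard the vectors $\eta_b,V_b$ at bus $b$ as linear forms in indeterminates indexed by the phase labels. Varying the bus block in (10) gives $\eta_b'V_b'=\eta_bV_b$ as polynomials. For a line $bc$, restrict the forms to its phases and introduce another indeterminate $s$. Varying the two bus blocks and the line block gives
$$(\eta_b'+s\eta_c')(V_b'+sV_c')=(\eta_b+s\eta_c)(V_b+sV_c).$$
For a single-phase line, we read this as an identity in $s$ alone.

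The factor $V_b$ in the bus identity and the factor $V_b+sV_c$ in the line identity are irreducible. If the right side is nonzero, comparing degrees shows that this factor is a constant multiple of one of the factors on the left. If the right side is zero, then $\eta$ and one of $\eta',V'$ vanish on the phases involved.

In all cases, $\eta'V'^T$ equals $\eta V^T$ or its transpose on the phases of that bus or line. Hence, on every edge $ij$,
$$(\eta_i'V_j',\ \eta_j'V_i')=(\eta_iV_j,\ \eta_jV_i)\quad\text{or}\quad(\eta_jV_i,\ \eta_iV_j). \tag{11}$$

**Step 3: The first possibility always holds.** Define $\phi_{ij}=Y_{ij}(\eta_iV_j-\eta_jV_i)$, and define $\phi_{ij}'$ likewise. By Euler's identity,
$$\sum_j\phi_{ij}=\eta_iI_i+\alpha_iV_i=h_i.$$
The value of $h_i$ depends only on the readings, so $\sum_j\phi_{ij}'=\sum_j\phi_{ij}$.

Let $E$ be the set of edges with $\phi_{ij}'\ne\phi_{ij}$. By (11), $\phi'=-\phi$ on $E$. Thus, for every $i$,
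$$0=\sum_{j:\,ij\in E}\phi_{ij}=\sum_{j:\,ij\in E}Y_{ij}V_iV_j\Big(\frac{\eta_i}{V_i}-\frac{\eta_j}{V_j}\Big).$$
By the Laplacian property, $\eta_i/V_i$ is constant on each component of $E$. Then $\phi=\phi'=0$ on $E$, so $E$ is empty. Together with Step 2, this gives
$$\eta_i'V_j'=\eta_iV_j\qquad\text{whenever }j=i\text{ or }ij\text{ is an edge}. \tag{12}$$

**Step 4: Connectivity.** Call phase $i$ *active* if $\eta_i\ne0$ for some stress. Keep only the edges with an active endpoint. By (12), $V_j'/V_j$ is constant on each component of the resulting graph.

Restricting $(\alpha,\eta)$ to one component preserves $\alpha+Y\eta=0$, because a component contains all neighbors of its active phases. So the restriction of any stress to the readings in one component is again a stress.

If the readings are not separable, all metered phases must therefore lie in one component. Since $|V_1'|=|V_1|$, a rotation makes all metered voltages agree. The currents then agree wherever both powers are read. The projection $\pi$ of Appendix A is injective on $L$, so the port vectors agree. By Fubini's theorem, (a) holds for almost every such $Y$. ∎

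## Appendix C: Proof of Theorem 3

**Reduction to magnitudes.** Smart meter readings are equivalent to the magnitudes $|V_i|$ and the ratios $y_i=I_i/V_i$, $i\in\mathcal P$. Extend $y$ by zeros to all phases. For generic $y$, the compatible metered voltages form the column space $W(y)$ of
$$\big((Y-\operatorname{diag}y)^{-1}\big)_{\mathcal P,\mathcal U}.$$
The pair $(y,I_{\mathcal U})$ gives birational coordinates on the states. Since the diagonal of $Y$ is free, the projection of $W(y)$ to $S$ generically has dimension $\rho(S)$. Connectivity gives $\rho(\{i\})=1$. In particular, Assumption 1 holds.

Suppose that the area is observable. By Fubini's theorem, $W(y)$ is observable from its magnitudes for almost every $y$. Apply the implication from (a) to (b), and the necessity part of Appendix B, to the subspace $W(y)$. They show that its magnitudes are not separable. If $\dim W(y)=1$, this conclusion is immediate.

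Conversely, suppose that the area is not observable. By Theorem 2, its readings are separable. The four readings at one phase have rank three, and their one relation involves all four. The separation therefore partitions $\mathcal P$ into two sets $S_1,S_2$.

Any relation $\sum_i\nu_i\,d|V_i|^2=0$ on $W(y)$ extends to a relation
$$\sum_i\big(\nu_i\,d|V_i|^2+\operatorname{Re}(\beta_i\,dy_i)\big)=0$$
on $L$. This relation splits between $S_1$ and $S_2$. Setting $dy=0$ shows that the original relation splits too, so the magnitudes on $W(y)$ are separable.

Hence the area is observable exactly when the magnitudes on $W(y)$ are not separable.

**The partition inequality.** The complexification of $V\mapsto(|V_i|^2)_i$ is the entrywise product on $W(y)\times\overline{W(y)}$. By F4, the magnitudes in $S$ have generic rank
$$\tau(S)=\min\sum_a(2\rho(S_a)-1),$$
where the minimum is over partitions of $S$.

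A separation yields a minimizing partition of $\mathcal P$ with at least two parts. Conversely, such a partition gives
$$\tau(\mathcal P)=\sum_a(2\rho(S_a)-1)\ge\sum_a\tau(S_a)\ge\tau(\mathcal P),$$
and hence a separation. Nonseparability therefore means that
$$\sum_a(2\rho(S_a)-1)>2\rho(\mathcal P)-1$$
for every partition with at least two parts. Both sides are integers, so this is (4).

**Disjoint paths.** By Jacobi's identity, the minor of $Y^{-1}$ on rows $S'$ and columns $\mathcal U'$ vanishes exactly when the complementary minor of $Y$ does. Each term of the latter consists of disjoint directed paths from $\mathcal U'$ to $S'$, with cycles and loops covering the remaining phases. So $\rho(S)$ is at most the number of disjoint paths.

For the reverse inequality, take a maximum system of disjoint paths from $\mathcal U$ to $S$. Choose it to have the fewest edges, then the fewest edges between buses, and then the fewest edges between buses that change the phase label. Complete it with loops. We show that no other term of the corresponding minor has the same monomial.

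Any such term has the same loops and the same number of edges, and so by minimality it has no cycles. Every phase thus has the same degree in the two path systems. On a single-phase feeder the monomial determines the edges, and hence the term.

On a multi-phase line $bc$, the chosen edges all run in the same direction. Otherwise, exchanging the heads of two opposite edges would improve the system. By the same exchange, no label is both a tail label and a head label of label-changing edges on that line.

A second term with the same monomial can differ only by replacing edges $\{(b,\xi),(c,\zeta)\}$ with $\{(b,\zeta),(c,\xi)\}$, which carry the same variable. On a radial feeder, the lines where this happens form a forest. At a leaf bus of that forest, the replacements lower the degrees of one set of phases and raise those of a disjoint set. This contradicts the equality of degrees.

The monomial therefore occurs once, and the minor is generically nonzero. ∎
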